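# How Much an Adversary Must Know to Prevent Weak Learning of Random DNF Formulas and Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary fixes a list of $2^b$ distributions on examples, sees a random target on $n$ variables, and then picks a distribution from the list. We show that random decision trees of depth $\log n$, and random DNF formulas with $t$ terms of length $\ell$, where $n^{\Omega(1)}\le t\le 2^\ell\le n^{O(1)}$, can be weakly learned with polynomially many statistical queries against every such adversary if and only if $b=O(\log n)$. For larger $b$ we give matching bounds for trees, and bounds for DNF formulas that nearly match when the queries are correlational.

## 1 Introduction

Under the uniform distribution, random log-depth decision trees and random DNF formulas are learnable in polynomial time, by results of Jackson and Servedio [10] and Sellie [17]. Angluin, Eisenstat, Kontorovich and Reyzin [1] showed that an adversary who chooses the distribution can prevent even weak learning of these targets in the statistical query model of Kearns [12]. Their adversary inspects the target and builds a distribution on which it computes a parity function. The lower bound of Blum et al. [4] then applies.

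That adversary reads polynomially many literals of the target. The lower bounds would be stronger if the distribution depended less on the target, and strongest if it did not depend on the target at all. We determine how far they can be improved in this direction.

### 1.1 Limited adversaries

A *$b$-bit adversary* commits to a list of at most $2^b$ distributions before the target is drawn, and selects one after seeing the target. The distributions and the selection rule are arbitrary.

When $b=0$, target and distribution are independent, as in the average-case model of Blum, Furst, Kearns and Lipton [5]. Karchmer [11] gives algorithms of this kind for other distributions on DNF formulas. When $b$ is unrestricted, we have the setting of [1]. We know of no earlier bounds in terms of $b$.

### 1.2 Lower and upper bounds

Write $b=B\log n$, where $B$ lies between a sufficiently large constant and $n$, and put

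$$\theta(B)=\min\left\{(B\log B)^{1/3},\ \sqrt{\log n\,\log B}\right\}.$$

The *cost* of a weak learner bounds its number of queries, its inverse tolerance and its inverse advantage. We prove the following bounds on cost, for the random targets described in the abstract.

| Target | Queries | Lower bound | Upper bound |
|---|---|---|---|
| decision tree | arbitrary | $n^{\Omega(\log B)}$ | $n^{O(\log B)}$ |
| DNF | arbitrary | $n^{\Omega(\log B)}$ | $n^{O(\theta(B))}$ |
| DNF | correlational | $n^{\Omega(\min\{B^{1/3},\sqrt{\log n}\})}$ | $n^{O(\theta(B))}$ |
| DNF, $B\ge\log^7 n$ | correlational | $n^{\Omega(\theta(B))}$ | $n^{O(\theta(B))}$ |

Thus the superpolynomial bounds of [1] hold with any $\omega(\log n)$ bits and fail with $O(\log n)$ bits. Their full strength, $n^{\Omega(\log n)}$, requires $n^{\Omega(1)}$ bits. Our DNF lower bounds also drop the condition $(t\ell)^2=o(n)$ used in [1]. For DNF formulas and arbitrary queries we locate the threshold, but do not determine the exponent above it.

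The lower bounds compress the embeddings of [1]. The correlational ones also use Sherstov's pattern matrix method [18]; Malach and Shalev-Shwartz [14] prove a correlational lower bound for worst-case DNF formulas.

The main work is in the upper bounds, which must handle completely arbitrary distributions. We show that if two targets both escape a family of tests, and differ in only a few places, then they compute nearly the same function. Counting as in the Singleton bound for codes, we find that almost every target that escapes the tests can be approximated using a few pieces that the learner can guess.

## 2 Preliminaries

Logarithms are to base 2, and $n$ is sufficiently large. Targets and hypotheses take values $\pm1$, with $1$ meaning true. Literals and conjunctions take values $0$ and $1$.

### 2.1 Learning against a limited adversary

Let $f$ be the target and $D$ a distribution on $\{0,1\}^n$. A statistical query consists of a function $\chi(x,\sigma)\in[-1,1]$ and a tolerance $\tau$. The oracle may answer with any number within $\tau$ of $\mathrm E_D[\chi(x,f(x))]$. We can always write $\chi(x,\sigma)=\alpha(x)+\sigma\beta(x)$ with $|\beta|\le1$. The query is *correlational* if $\alpha=0$.

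A learner of *cost* $N$ makes at most $N$ queries, each of tolerance at least $1/N$. It *succeeds* if its hypothesis $h$ satisfies $\mathrm E_D[fh]\ge1/N$. In the lower bounds the learner may know the adversary's list and use unlimited time. In the upper bounds it knows only $B$ and the parameters of the target, and its running time is polynomial in its cost.

The list has at most $n^B$ members. For an upper bound it therefore suffices to find, for each fixed $D$, a set of *exceptional* targets of probability at most $n^{-B-1}$, outside which the learner succeeds with probability $1-o(1)$, uniformly in $D$.

A *test* is a function $g$ with values in $\{-1,0,1\}$. It is the average of two $\pm1$-valued functions. To *search* a set of tests at level $\epsilon$, we estimate the correlations of these functions with $f$ to within $\epsilon/4$. If an estimate has absolute value at least $3\epsilon/4$, we output that function or its negation. Any output has advantage at least $\epsilon/2$, and there is an output whenever some test has $|\mathrm E_D[fg]|>\epsilon$.

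### 2.2 The general reduction

Let $m=\lceil n^{1/4}\rceil$. A *projection* is a map $\rho:\{0,1\}^m\to\{0,1\}^n$ whose coordinates are constants or literals. A family $\Psi$ of functions on $m$ variables *embeds with $K$ projections* if there are a set of at most $K$ projections and, for each $\psi\in\Psi$, a rule with the following properties.

1. Given $f$, the rule either fails or returns a projection $\rho$ from the set with $f\circ\rho=\psi$.
2. For random $f$, the distribution of the outcome is the same for all $\psi$, and failure has probability $o(1)$.

Suppose that $\Psi$ embeds in this way. Let $(\psi,P)$ be a random pair, where $\psi\in\Psi$ and $P$ is one of at most $K'$ distributions on $\{0,1\}^m$. Suppose also that

$$\mathrm E_{(\psi,P)}\left[\mathrm E_P[\psi\beta]^2\right]\le\kappa\qquad\text{for every }\beta:\{0,1\}^m\to[-1,1].\tag{1}$$

The adversary draws $(\psi,P)$ independently of $f$, applies the rule, and selects the image of $P$ under $\rho$. If the rule fails, it selects any member of its list. The list has at most $KK'$ members, and $\rho$ is independent of $(\psi,P)$ by property 2.

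Let the oracle answer $\mathrm E_D[\alpha]$ whenever that answer is legal. This value is zero for a correlational query, and depends only on $\rho$ if $K'=1$. Fix $\rho$ and the learner's coins, and consider the run in which all answers have this form. It produces at most $N$ functions $\beta$ and one hypothesis, none depending on $(\psi,P)$. Unless one of these has correlation at least $1/N$ with the target in absolute value, this is the actual run, and it fails. By (1) and Markov's inequality,

$$\Pr[\text{success}]\le 2N^3\kappa+o(1).\tag{2}$$

This holds for all correlational learners of cost $N$. If $K'=1$, it holds for all learners of cost $N$, even those that are told $D$.

For example, let $P$ be uniform and let $\psi$ be the parity of $d$ random distinct variables, where $1\le d\le\log n$. As in [4], Parseval's identity gives (1) with $\kappa=\binom md^{-1}\le n^{-d/5}$. So whenever these parities embed, learners of cost $n^{d/20}$ succeed with probability $o(1)$.

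### 2.3 Background assignments

For each $L\le n^{1/10}$ there is a set $Z_L$ of $2^Ln^2$ assignments to the $n$ variables with the following properties.

1. Every partial assignment to at most $L$ variables is extended by at least $n$ members.
2. Every member has at most $n/2+n^{2/3}$ ones.
3. Any two members agree in at most $0.6n$ places.

To see this, choose the members independently and uniformly. By Chernoff bounds, a given instance of these three conditions fails with probability $e^{-\Omega(n^2)}$, $e^{-\Omega(n^{1/3})}$ or $e^{-\Omega(n)}$, respectively. There are at most $3^n$ instances of the first and $2^{O(n^{1/10})}$ of the others.

Choosing a member of $Z_L$ lets the adversary set $L$ variables at a price of about one bit each, without naming them.

## 3 Random DNF Formulas

### 3.1 Model

Fix an integer $c\ge1$ and assume that

$$n^{1/c}\le t\le2^\ell\le n^c.$$

The target $F$ is the disjunction of $t$ independent terms $F_1,\dots,F_t$. Each is a uniformly random sequence of $\ell$ literals on distinct variables. The literals come from a set $\Lambda$, consisting of all $2n$ literals in the general model and of the $n$ positive literals in the monotone model. We treat both models together.

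Let $\pi$ be the distribution of one term. Since $\ell^2=o(n)$, it is at most twice the uniform distribution on $\Lambda^\ell$ at every point.

### 3.2 Embedding

Let $a\le n^{1/(20c)}$ and $w\le\ell$. We show that the DNF formulas $\psi$ with $a$ terms of $w$ literals each embed with $n^{(c+4)aw}$ projections.

Number the variables of $F$ by $\mathbb Z_n$, and number the literals on the $m$ variables of $\psi$ by $0,\dots,2m-1$. Match the $aw$ positions of $\psi$ with the first $w$ positions of the first $a$ terms of $F$. If position $i$ holds variable $v_i$ in $F$ and literal number $j_i$ in $\psi$, put $u_i=v_i-j_i$. Let $F^*$ be obtained from $F$ by writing $u_i$ in place of $v_i$ in each position $i$, keeping its sign.

The projection will place all $2m$ literals, in order, on the interval $u_i,\dots,u_i+2m-1$. It negates them if position $i$ of $F$ is negated. For example, if $v_i=40$ and $j_i=4$, the interval begins at 36. One number describes the interval, and it does not reveal which literal is in use.

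Let $V$ be the union of the intervals, so that $|V|\le\sqrt n$. A term *survives* an assignment $z$ if each of its literals is true under $z$ or has its variable in $V$. Call $F^*$ *favorable* if both of the following hold.

1. The intervals are disjoint, and the remaining variables of the first $a$ terms are distinct and lie outside $V$.
2. Some $z\in Z_{a\ell}$ satisfies the remaining literals of the first $a$ terms, and none of the other $t-a$ terms survives $z$.

If $F^*$ is favorable, set the variables outside $V$ according to the first such $z$. The resulting projection satisfies $F\circ\rho=\psi$. Otherwise the rule fails. The number of possible projections is at most

$$(2n)^{aw}\,2^{a\ell}n^2\le n^{(c+4)aw}.$$

The outcome depends only on $F^*$. For every $\psi$, a favorable $F^*$ comes from exactly one formula $F$, and condition 1 ensures that its first $a$ terms have no repeated variables. All legal formulas are equally likely. Hence the distribution of the outcome does not depend on $\psi$.

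It remains to bound the probability of failure. Condition 1 holds if the $a\ell\le n^{1/10}$ variables of the first $a$ terms of $F$ are at pairwise cyclic distance at least $4m$. This fails with probability $O(n^{1/5}m/n)=o(1)$.

Fix such terms, and fix $n$ members of $Z_{a\ell}$ that satisfy their remaining literals. For distinct members $z,z'$, let $p_z$ be the probability that a random term survives $z$, and $p_{zz'}$ the probability that it survives both. In either model, the fraction of $\Lambda$ that is true under both assignments is at most $0.3+o(1)$. Thus

$$p_z\le2\left(\tfrac12+2n^{-1/3}\right)^\ell\le3\cdot2^{-\ell},\qquad p_{zz'}\le2\cdot3^{-\ell}.$$

The event that none of the other terms survives $z$ has probability $(1-p_z)^{t-a}\ge e^{-4}$. The covariance of two such events is

$$(1-p_z-p_{z'}+p_{zz'})^{t-a}-\big((1-p_z)(1-p_{z'})\big)^{t-a}\le t\,p_{zz'}=o(1).$$

By Chebyshev's inequality, at least one of the $n$ events occurs with probability $1-o(1)$. This gives condition 2.

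### 3.3 Reductions

For arbitrary queries, take $d=\lfloor\log B/(20c)\rfloor$. A parity of $d$ variables has $a=2^{d-1}$ terms of length $w=d$. When $B$ exceeds a suitable constant, $d\ge1$ and $(c+4)aw\le B$. Section 2.2 then gives the bound $n^{d/20}$.

For correlational queries, let $S=aw$, and let $G$ be the disjunction of $a$ conjunctions on disjoint sets of $w$ variables. Let $\chi_I$ denote the $\pm1$-valued parity on a set $I$. Suppose that $\mu$ is a distribution on $\{0,1\}^S$ for which the numbers $e_I=\mathrm E_\mu[G\chi_I]$ satisfy

$$|e_I|\le n^{-d}\qquad\text{whenever }|I|<d.\tag{3}$$

Following [18], form $S$ disjoint groups of at least $n^{1/8}$ of the $m$ variables, and choose a uniformly random literal from each group. Let $\psi$ be $G$ applied to the chosen literals. Under $P$, their values have distribution $\mu$, and the other variables are independent and uniform.

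Write $s(I)$ for the set of variables chosen from the groups in $I$, and $\widehat\beta$ for the Fourier transform of $\beta$. Then

$$\mathrm E_P[\psi\beta]=\sum_I\pm\, e_I\,\widehat\beta(s(I)),$$

where the sign is the product of the signs of the literals chosen in $I$. Square this sum and average. The random signs eliminate the cross terms. A given set of variables can equal $s(I)$ for only one $I$, and does so with probability at most $n^{-|I|/8}$. By Parseval's identity, (1) holds with

$$\kappa=\max_I e_I^2\,n^{-|I|/8}\le n^{-d/8}.$$

Here $K'\le n^S$. So if $(c+5)aw\le B$, inequality (2) rules out correlational learners of cost $n^{d/32}$. We obtain (3) in two ways.

First, Minsky and Papert [15] proved that for $w=4a^2$, no polynomial of degree less than $a$ agrees in sign with $G$ everywhere. By linear programming duality, some $\mu$ has $e_I=0$ for all $|I|<a$. Take the largest $a$ with $4(c+5)a^3\le B$ and $4a^2\le\ell$. This gives $d=a=\Omega(\min\{B^{1/3},\sqrt{\log n}\})$.

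Second, we use a theorem of Buhrman et al. [6]: for $2^{-w}\le\zeta\le1/3$, the least degree of a polynomial that approximates a conjunction of $w$ variables pointwise within $\zeta$ is $\Theta(\sqrt{w\log(1/\zeta)})$. For $\log^7n\le B\le n$, take

$$w=\ell,\qquad a=\left\lfloor\min\left\{\frac{B}{(c+5)\ell},\ n^{1/(20c)}\right\}\right\rfloor,\qquad\zeta=a^{-1/2},$$

and let $d$ be this least degree. Then $a\ge\log^5n$, $d\le\ell$, and $d=\Omega(\sqrt{\log n\log B})$.

Duality gives a function $\phi$ on $\{0,1\}^w$ that is orthogonal to all polynomials of degree less than $d$, with $\sum|\phi|=1$ and $\phi(1^w)>\zeta$. Twice its positive and negative parts are distributions $\mu_+$ and $\mu_-$. As in the amplification of Bun and Thaler [7], let $\mu$ be the equal mixture of their $a$-fold products. The two products give the same expectation to each $\chi_I$ with $|I|<d$. The function $G$ is always false under the second, and is false with probability at most $(1-2\zeta)^a$ under the first. Hence $|e_I|\le e^{-2\sqrt a}\le n^{-d}$ for $|I|<d$. We have proved the following.

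**Theorem 1.** *Consider random monotone or general DNF formulas with $n^{1/c}\le t\le2^\ell\le n^c$, and let $B_0(c)\le B\le n$ for a suitable constant $B_0(c)$. In each case below, for some $\delta=\delta(c)>0$, there is a $(B\log n)$-bit adversary against which the given learners succeed with probability $o(1)$.*

1. *All learners of cost $n^{\delta\log B}$, even if they are told the distribution.*
2. *Correlational learners of cost $n^{\delta\min\{B^{1/3},\sqrt{\log n}\}}$.*
3. *Correlational learners of cost $n^{\delta\sqrt{\log n\log B}}$, provided that $B\ge\log^7n$.*

### 3.4 Learning algorithm

Let $2\le B\le n$, and let $R$ be the power of two with $B\le R<2B$. Put $H=2(c+3)R$ and $W=n^{2c+3}$.

A disjunction of conjunctions of Boolean features is *small* if it has at most $R$ terms, at most $\ell$ features in each term, and at most $H+2R$ occurrences of features in all. The *weight* of a polynomial is the sum of the absolute values of its coefficients. A polynomial *represents* a formula if it is at least $1$ where the formula is true and at most $-1$ elsewhere.

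We first show that every small formula is represented by a polynomial in its features of weight at most $W$ and degree at most some $d=O(\theta(B))$. Like Klivans and Servedio [13], we treat long and short terms separately. Call a term *long* if it has more than

$$w=\min\{\ell,\lceil(R^2/\log R)^{1/3}\rceil\}$$

features. Note that $\sqrt{w\log R}=O(\theta(B))$.

By [6], each short term is approximated within $1/(4R)$ by a multilinear polynomial of degree $O(\sqrt{w\log R})$. (If it has fewer than $\log(4R)$ features, use the term itself.) This polynomial is bounded by 2 on the cube, so by Möbius inversion its weight is at most $2\cdot3^\ell\le2n^{2c}$. Let $\Phi_1$ be the sum of these polynomials. It is at least $3/4$ if some short term is true, and at most $1/4$ otherwise.

Let $\Phi_2$ be the product, over the long terms, of the number of false features in the term. It is zero if some long term is true, and at least $1$ otherwise. Long terms exist only if $w<\ell$. In that case $\log R=O(\log\log n)$, and their number is

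$$O(R/w)=O(\sqrt{w\log R})=O(\sqrt{\log n\log\log n}).$$

Each factor has weight at most $2\ell$, so $\Phi_2$ has weight at most $n$. The polynomial $1+2\Phi_2(4\Phi_1-2)$ therefore represents the formula with the required degree and weight.

The algorithm is as follows. A *pool* is formed by drawing $n^{2c+8}$ independent uniform strings from $\Lambda^\ell$. Its features are the conjunctions given by the prefixes of these strings, together with all literals. Its tests are the products of at most $d$ features. Put

$$\gamma=\frac1{8Wt},\qquad\epsilon=\frac{\gamma}{4(6W)^{\log R}}.$$

The learner draws $n$ independent pools and searches their tests at level $\epsilon$. Its queries are correlational and nonadaptive. Since $\log R=O(\theta(B))$, its cost is $n^{O(\theta(B))}$.

### 3.5 Correctness

Fix $D$, and write $\mathrm{dist}(F,F')=\Pr_D[F\ne F']$. Call $F$ *hidden* if, with probability at least $3/4$ over one pool, every test $g$ has $|\mathrm E_D[Fg]|\le\epsilon$. On any other target the learner succeeds with probability at least $1-(3/4)^n$. We must show that the hidden formulas have probability at most $n^{-B-1}$.

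A term is *heavy* if it is true with probability at least $\gamma$ under $D$. A *block* is a nonempty set $J$ of at most $R$ term indices. Put

$$\eta(J)=(6W)^{\lceil\log|J|\rceil}\epsilon,$$

so that $\epsilon\le\eta(J)\le\gamma/4$. A *$J$-variant* of $F$ is a formula $F'$ with the same terms outside $J$. It is *faithful* if $\mathrm{dist}(F,F')\le\eta(J)$ and $F'_j$ is heavy whenever $F_j$ is. The block $J$ is *cheap* for $F$ if $|J|=1$, or if redrawing its terms from $\pi$ gives a faithful variant with probability at least $n^{-H}$.

**Step 1: a cheap block can be assembled from the pool.** Let $J$ be cheap for $F$. We claim that, with probability $1-o(1)$ over the pool, there is a faithful $J$-variant $\widetilde F$ for which $\bigvee_{j\in J}\widetilde F_j$ is represented by a linear combination $\Phi$ of tests, of weight at most $W$.

If $|J|=1$, take $\widetilde F=F$, and let $\Phi$ be 1 minus twice the number of false literals in the term.

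Otherwise, write the replacement terms one after another. The faithful variants then form a set $X\subseteq\Lambda^{|J|\ell}$ of density at least $2^{-R}n^{-H}$. For a prefix $u$, let $q(u)$ be the fraction of its completions that lie in $X$. We build a member of $X$ piece by piece, using a stopping rule like those used to compress communication protocols [2].

Given $u$ with $q(u)>0$, append the literals of a random string one at a time. Stop when $q$ reaches $nq(u)$ or the current term is complete, and call the result $u'$. The successive values of $q$ form a martingale, so $\mathrm E[q(u')]=q(u)$. One literal multiplies $q$ by at most $2n$, so $q(u')\le2n^2q(u)$. Hence

$$\Pr[q(u')\ge q(u)/2]\ge\frac1{4n^2}.$$

A fresh batch of $n^3$ pool strings supplies such an extension, except with probability $e^{-n/4}$. At most $R\ell$ extensions are needed, so the pool has enough batches, and with probability $1-o(1)$ we reach a member of $X$.

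At most $R$ extensions complete a term, and each of these loses at most a factor of 2 in $q$. Every other extension gains a factor of at least $n$. Since $q\le1$, there are at most $H+R$ of the latter. The resulting terms thus form a small formula over the pool, and Section 3.4 supplies $\Phi$.

**Step 2: hidden variants are close.** Suppose that $F$ and its $J$-variant $F'$ are both hidden, and that $J$ is cheap for $F$. Some pool satisfies the conclusion of Step 1 while all its tests have correlation at most $\epsilon$, in absolute value, with both formulas. Fix such a pool.

Wherever $\widetilde F\ne F'$, the terms outside $J$ are false, and so $(\widetilde F-F')\Phi\ge2$. Since $|\Phi|\le W$,

$$2\,\mathrm{dist}(\widetilde F,F')\le\mathrm E_D[(\widetilde F-F)\Phi]+\mathrm E_D[(F-F')\Phi]\le2W\eta(J)+2W\epsilon.$$

The triangle inequality now gives

$$\mathrm{dist}(F,F')\le3W\eta(J).\tag{4}$$

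**Step 3: a hidden formula has a block that is not cheap.** Suppose that all blocks are cheap for $F$. We show that $F$ is not hidden.

Assume first that $F$ has at least $R$ heavy terms, and let $J$ index $R$ of them. Let $Y$ be the set of all heavy terms $g$ with $\Pr_D[g=1,F=-1]\le\gamma/4$. Every replacement term of a faithful $J$-variant lies in $Y$. Hence $\pi(Y)^R\ge n^{-H}$, that is, $\pi(Y)\ge n^{-2c-6}$. With probability $1-o(1)$ the pool contains some $g\in Y$, and this test has $\mathrm E_D[Fg]\ge\gamma/2>\epsilon$.

Otherwise, some block $J$ contains the indices of all heavy terms. Take $\widetilde F$ and $\Phi$ from Step 1. The formula that $\Phi$ represents differs from $F$ with probability at most $\gamma/4+t\gamma\le1/(4W)$. Thus $\mathrm E_D[F\Phi]\ge1/2$, and some test has correlation at least $1/(2W)>\epsilon$ in absolute value. This too happens with probability $1-o(1)$.

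**Step 4: counting.** By Step 3, a hidden formula has a smallest block $J$ that is not cheap, and $|J|\ge2$. Split $J$, in order, into halves $J_1,J_2$ whose sizes differ by at most one. Both halves are cheap, and $6W\eta(J_i)\le\eta(J)$.

Fix $J$, the terms outside $J$, and a pattern specifying which terms in $J$ are heavy. Let $\mathcal X$ be the set of pairs $(A_1,A_2)$ of fillings of $J_1,J_2$ that have this pattern and give a hidden formula for which $J_1,J_2$ are cheap but $J$ is not. Suppose that $\mathcal X$ has probability $p>0$.

View $\mathcal X$ as a bipartite graph. Repeatedly delete any vertex whose remaining neighbors have total probability less than $p/3$. This removes edges of total probability at most $2p/3$, so some edge $(A_1,A_2)$ remains.

Consider the pairs $(A_1',A_2')$ for which $(A_1,A_2')$ and $(A_1',A_2')$ are both remaining edges. They have total probability at least $p^2/9$. By two applications of (4), each gives a formula within distance $\eta(J)$ of the formula given by $(A_1,A_2)$. It has the same pattern, so it is a faithful variant. As $J$ is not cheap, $p<3n^{-H/2}$.

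There are at most $(2t)^R\le n^{(c+1)R}$ choices of block and pattern. Averaging over the terms outside $J$ and summing over these choices, we get

$$\Pr[F\text{ is hidden}]\le3n^{(c+1)R-H/2}=3n^{-2R}\le n^{-B-1}.$$

This proves the upper bound.

**Theorem 2.** *Let $2\le B\le n$. There is a learner for random monotone or general DNF formulas with $n^{1/c}\le t\le2^\ell\le n^c$ that succeeds with probability $1-o(1)$ against every $(B\log n)$-bit adversary. It makes nonadaptive correlational queries, and its cost and running time are $n^{O(\theta(B))}$.*

## 4 Random Decision Trees

In a tree, disjoint subtrees receive disjoint sets of inputs. This lets us isolate a subtree with a short conjunction in place of a polynomial, and the resulting bounds match.

### 4.1 Model

We use the model of [1]. Let $n=2^k$. The target $T$ is a complete binary tree of depth $k$. Its variables are chosen uniformly, subject to being distinct along each path. Each pair of sibling leaves receives the two labels in an independent random order.

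In the *unrestricted* model the variables are independent and uniform. The model above results from conditioning on an event of probability at least $(1-k/n)^n\ge n^{-2}$. Let $\pi_h$ be the distribution of an unrestricted tree of height $h$, where $\pi_0$ gives a uniformly random constant. Let $\Omega_v$ be the set of inputs that reach node $v$.

### 4.2 Embedding and reduction

Let $d=\lfloor(\log B)/20\rfloor\ge1$, and let $\psi$ be the parity of the variables numbered $s_0<\dots<s_{d-1}$ among $0,\dots,m-1$. From each node at depth $d$, follow left children to depth $k-1$. Call the nodes on these paths, and all nodes above them, *relevant*. There are at most $L=2^dk\le n^{1/10}$ relevant nodes.

For each $i<d$, subtract $s_i$ modulo $n$ from the variable at every node of depth $i$. Let $T^*$ record the resulting variables at the relevant nodes, together with the leaf labels below the chosen paths. Each shifted variable begins an interval of length $m$. Call $T^*$ favorable if these intervals are disjoint and the other relevant variables are distinct and lie outside them. This holds whenever the relevant variables of $T$ are at pairwise distance at least $2m$, so it fails with probability $O(L^2m/n)=o(1)$.

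For favorable $T^*$, copy the $m$ variables of $\psi$, in order, onto each interval. Set the remaining variables by the first member of $Z_L$ that follows every chosen path to the correct label. The correct label is the parity of the first $d$ turns, so it does not depend on $\psi$. Then $T\circ\rho=\psi$.

The projection depends only on $T^*$. All legal assignments to the relevant nodes are equally likely, and for each $\psi$ exactly one of them yields a given favorable $T^*$. Hence the distribution of the outcome does not depend on $\psi$. The number of projections is at most

$$n^{2^d}\,2^Ln^2=n^{2^{d+1}+2}\le n^B.$$

Section 2.2 now gives the lower bound.

**Theorem 3.** *For $2^{20}\le B\le n$, there is a $(B\log n)$-bit adversary for random decision trees of depth $\log n$ against which every learner of cost $n^{(\log B)/800}$ succeeds with probability $o(1)$, even if it is told the distribution.*

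### 4.3 Learning algorithm

Let $2\le B\le n$, and put

$$r=\lceil\log(B+3)\rceil,\qquad M=n^{4(r+1)},\qquad\tau=\frac1{12M},\qquad\epsilon=\frac{\tau}{n^4}.$$

The learner draws a pool containing $n^3$ independent trees from each of $\pi_0,\dots,\pi_k$. In its first stage it searches, at level $\epsilon$, all tests $gU$ in which $g$ is a conjunction of at most $r+1$ literals and $U$ is a pool tree.

If this produces no output, the second stage runs Rivest's decision list algorithm [16] with statistical queries. Regard the variables and the pool trees as Boolean features. A *condition* is a conjunction of at most $r+1$ features or negated features, so there are at most $M$ conditions. An input is *uncovered* if it satisfies no condition used so far. For each unused condition $g$ and label $\sigma$, the learner estimates

$$\Pr_D[x\text{ is uncovered},\ g(x)=1,\ T(x)\ne\sigma]$$

to within $\tau$. It appends any rule $(g,\sigma)$ whose estimate is at most $2\tau$, and repeats until the empty conjunction has been used. It gives up if no rule qualifies.

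Suppose that $T$ is within distance $\tau$ of a decision list over these conditions. The first unused condition of that list always qualifies, so the second stage finishes. Each appended rule contributes error at most $3\tau$, for a total of at most $1/4$. The two stages together have cost $n^{O(r)}$.

### 4.4 Correctness

Fix $D$. Call $T$ *hidden* if, for every height $h$ and every conjunction $g$ of at most $r+1$ literals,

$$\Pr_{U\sim\pi_h}\big[\,|\mathrm E_D[TgU]|>\epsilon\,\big]<\frac1{3n^2}.$$

If $T$ is not hidden, the first stage succeeds with probability at least $1-e^{-n/3}$.

Put $\eta_h=6^h\epsilon\le n^3\epsilon$. A node $v$ of height $h$ is *cheap* if

$$\Pr_{U\sim\pi_h}\big[D(\Omega_v\cap\{U\ne T\})\le\eta_h\big]\ge n^{-2}.\tag{5}$$

Every leaf is cheap. The *core* of $T$ consists of the nodes that are not cheap, together with their ancestors. Each leaf of the core is *critical*, meaning that it is not cheap but both its children in $T$ are.

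We use the rank of Ehrenfeucht and Haussler [9]. A leaf has rank 0. A node with two children of equal rank $j$ has rank $j+1$. Any other node has the largest rank among its children.

**A core of small rank.** Suppose that the core is empty or has rank less than $r$. There are at most $n$ maximal subtrees outside it, and their roots are cheap. With probability at least $1-ne^{-n}$, the pool contains an approximation as in (5) for each of them. Substituting these approximations changes $T$ with probability at most $n^4\epsilon=\tau$ under $D$.

The result is a decision tree over the features. Adding the missing children to the core raises its rank by at most one, and querying a pool tree at each of them raises it by one more. So this tree has rank at most $r+1$. Blum [3] proved that every decision tree of rank $j$ is equivalent to a decision list whose conditions have at most $j$ literals. The second stage therefore succeeds if it is reached.

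**A core of large rank.** The exceptional targets are the hidden trees whose cores have rank at least $r$. We bound their probability in the unrestricted model.

Let $R=2^r$. A tree of rank at least $r\ge1$ has a node whose two children both have rank at least $r-1$. By induction, it has $R$ leaves such that, in the union of their paths from the root, each path passes exactly $r$ branching nodes. Thus an exceptional target has critical nodes $v_1,\dots,v_R$ in this configuration. There are at most $n^R$ choices for their positions.

Fix the positions, and fix the entire tree outside the subtrees rooted there. This determines the sets $\Omega_{v_i}$. Let $g_i$ be the conjunction of the $r$ literals that select the way to $v_i$ at the branching nodes. It equals 1 on $\Omega_{v_i}$ and 0 on every other $\Omega_{v_j}$.

Suppose that some completion $T$ is hidden and makes all the $v_i$ critical, and fix it. Let $T'$ be any hidden completion. The two functions agree outside $\bigcup_i\Omega_{v_i}$.

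Let $v_i$ have height $h$, and let $u$ be one of its children in $T$. Let $g$ be $g_i$ multiplied by the literal that leads from $v_i$ to $u$ in $T$. Since $u$ is cheap and both trees are hidden, some $U$ of height $h-1$ satisfies all three of

$$D(\Omega_u\cap\{U\ne T\})\le\eta_{h-1},\qquad|\mathrm E_D[TgU]|\le\epsilon,\qquad|\mathrm E_D[T'gU]|\le\epsilon,$$

where $\Omega_u$ is defined by $T$. The function $(T-T')gU$ vanishes outside $\Omega_u\cap\{T\ne T'\}$. On that set it equals $2$ where $U=T$, and $-2$ elsewhere. Hence

$$2D(\Omega_u\cap\{T\ne T'\})-4\eta_{h-1}\le2\epsilon.$$

Summing over the two children gives

$$D(\Omega_{v_i}\cap\{T\ne T'\})\le2\epsilon+4\eta_{h-1}\le\eta_h.$$

Because $v_i$ is not cheap in $T$, this confines the subtree of $T'$ at $v_i$ to a fixed set of probability less than $n^{-2}$. The $R$ subtrees are independent, so the hidden completions have total probability less than $n^{-2R}$.

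Averaging over the rest of the tree and summing over positions, the exceptional targets have probability at most $n^{-R}$ in the unrestricted model. In the model of Section 4.1 their probability is at most $n^{2-R}\le n^{-B-1}$. This gives a bound that matches Theorem 3.

**Theorem 4.** *For $2\le B\le n$, there is a learner for random decision trees of depth $\log n$, with cost and running time $n^{O(\log B)}$, that succeeds with probability $1-o(1)$ against every $(B\log n)$-bit adversary.*

## 5 Discussion

The upper bounds also apply when dependence is measured by mutual information. Exceptional pairs $(f,D)$ have probability at most $n^{-B-1}$ when $f$ and $D$ are independent. By the data processing inequality, their probability under any joint distribution is at most $(I(f;D)+1)/((B+1)\log n)$. So if $I(f;D)=O(\log n)$, polynomial cost suffices for any fixed success probability below 1.

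For DNF formulas and arbitrary queries, the exponent lies between constant multiples of $\log B$ and $\theta(B)$. The embedding of Section 3.2 accepts any formula of the given shape under any distribution. A better upper bound would therefore also apply to worst-case DNF formulas of that shape with $\Theta(B)$ literals. All our upper bounds concern weak learning. Boosting does not directly strengthen them, because its reweighted distributions can depend on the whole target.

We have not treated random finite acceptors, for which Cheng [8] recently gave a polynomial time algorithm under the uniform distribution. The hard distribution for acceptors in [1] is specified by $O(\log^3n)$ bits and forces cost $n^{\Omega(\log n)}$ with constant probability. With that many bits, trees cost only $n^{O(\log\log n)}$ and DNF formulas only $n^{O(\sqrt{\log n\log\log n})}$. Neither upper bound, then, extends to acceptors.
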